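# A Short Proof that Strong Tangential Transversality Implies Transversality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ribarska and Tasheva proved that finitely many closed subsets of a Banach space are transversal at a common point whenever they are strongly tangentially transversal there. We derive this theorem directly from the definitions by summing one geometric series. The proof needs no convexity, no characterization of transversality, no variational principle and no transfinite induction. It also shows that if the uniform tangent sets are transversal with constant $\alpha$, then the original sets are transversal with every positive constant smaller than $\alpha$. The constant $\alpha$ itself may fail.

*Keywords:* Transversality, strong tangential transversality, uniform tangent set, successive approximations.

*2020 Mathematics Subject Classification:* 49J53, 49J52, 46N10.

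## 1. Introduction

Sets are transversal at a common point when small translations cannot pull them apart near that point, and the distance to the new intersection is controlled linearly by the size of the translations. This property is the geometric counterpart of metric regularity. It serves as a qualification condition in subdifferential calculus and optimization (cf. [10]) and in the convergence analysis of alternating projections (cf. [8]). It is therefore useful to be able to recognize it from tangential approximations of the sets.

Uniform tangent sets are approximations suited to this task. Krastanov and Ribarska [11] introduced them to treat optimal control problems in infinite dimensions. Bivas, Krastanov and Ribarska [3] used them to define strong tangential transversality of two sets, and obtained a sum rule for the Clarke subdifferential under this condition. Ribarska and Tasheva showed in [13] that for two closed subsets of a Banach space the condition implies transversality, and that the converse fails. In [14] they extended the definition to finitely many closed sets and proved the same implication. This is their main result, [14, Theorem 4.6].

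The proof in [14], the only one for $n$ sets that we know of, is a descent argument. One follows a point in each set together with an auxiliary point, as in the work of Cuong and Kruger [6]. The tangent sets are made convex, and an average of suitably chosen tangent vectors is shown to decrease the largest distance to the auxiliary point by some positive amount. Transversality then follows from a primal characterization [14, Theorem 3.7]. That characterization is deduced from one of subtransversality, which rests on a transfinite induction [14, Theorem 3.6 and Lemma 3.5]. As noted for two sets in [1], Ekeland's principle can replace such an induction. This replacement leaves the other stages in place.

Here we prove the theorem in its full generality without any of these stages. The observation is that the hypothesis allows a full correction step instead of a small descent step. Transversality of the tangent sets supplies one translation which turns all $n$ errors into tangent vectors at once. Uniform tangency then says that the new errors are at most a fixed fraction of the previous error bound. The translations thus form a convergent series, and its sum is the required point. The argument loses arbitrarily little in the transversality constant.

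The iteration itself is classical. It is the one behind Banach's open mapping theorem and the theorems of Lyusternik [12] and Graves [9]; see also [7] and [10]. Solving a tangential problem up to a fixed fraction of the error is also the idea of the set-valued inverse function theorem of Aubin and Frankowska [2]. Our contribution is to notice that this scheme applies directly to the definition given in [14]. None of the results just mentioned is used in the proof.

The second section collects the definitions. The third contains the proof and an example showing that the estimate of the constant is sharp. In the last section we state the result as a metric inequality and recover the theorem of [13] under the original definition for two sets.

## 2. Preliminaries

In what follows $X$ is a Banach space, $\bar{\mathbf B}$ is its closed unit ball, and $d(x,S)$ is the distance from a point $x$ to a set $S$. We use the three definitions adopted in [14].

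**Definition 2.1.** (Transversality, cf. [5]) Sets $\Omega_1,\dots,\Omega_n\subset X$ with a common point $x_0$ are *transversal at $x_0$ with constant $\alpha>0$* if there are $\delta_1,\delta_2>0$ with the following property. Whenever $\rho\in(0,\delta_1)$, $\omega_i\in\Omega_i\cap(x_0+\delta_2\bar{\mathbf B})$ and $x_i\in\alpha\rho\bar{\mathbf B}$ for $i=1,\dots,n$, some $z\in\rho\bar{\mathbf B}$ satisfies
$$\omega_i+x_i+z\in\Omega_i,\qquad i=1,\dots,n.$$
The sets are *transversal at $x_0$* if this holds for some $\alpha>0$.

**Definition 2.2.** (Uniform tangent set, [11], [4]) Let $S\subset X$ be closed and $x_0\in S$. A bounded set $D\subset X$ is a *uniform tangent set* to $S$ at $x_0$ if for every $\varepsilon>0$ there is $\delta>0$ such that
$$w+tD\subset S+\varepsilon t\bar{\mathbf B}\qquad\text{for all } w\in S\cap(x_0+\delta\bar{\mathbf B}),\ t\in[0,\delta].$$

**Remark 2.3.** This is [14, Definition 2.5] written as an inclusion, with the two radii appearing there replaced by their minimum. If $D$ is a uniform tangent set and $c>0$, then so is $c^{-1}D$: apply the definition with $c\varepsilon$ and $t/c$ in place of $\varepsilon$ and $t$. $\square$

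**Definition 2.4.** (Strong tangential transversality, [14]) Closed sets $\Omega_1,\dots,\Omega_n\subset X$ with a common point $x_0$ are *strongly tangentially transversal at $x_0$* if each $\Omega_i$ has a uniform tangent set $D_i$ at $x_0$ such that $D_1,\dots,D_n$ are transversal at the origin. In particular, each $D_i$ contains the origin.

## 3. From strong tangential transversality to transversality

The first assertion below is [14, Theorem 4.6].

**Theorem 3.1.** *Let $\Omega_1,\dots,\Omega_n$ be closed subsets of a Banach space $X$ which are strongly tangentially transversal at a common point $x_0$. Then they are transversal at $x_0$.*

*More precisely, if uniform tangent sets $D_1,\dots,D_n$ to them at $x_0$ are transversal at the origin with constant $\alpha$, then for every $q\in(0,1)$ the sets $\Omega_1,\dots,\Omega_n$ are transversal at $x_0$ with constant $(1-q)\alpha$.*

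**Proof.** Apply Definition 2.1 to $D_1,\dots,D_n$ with all $\omega_i=0$ and one fixed admissible radius $\rho=c$. Replacing each $D_i$ by $c^{-1}D_i$ (Remark 2.3), we obtain:
$$\text{for all } y_1,\dots,y_n\in\alpha\bar{\mathbf B}\ \text{ there is } v\in\bar{\mathbf B}\ \text{ with }\ y_i+v\in D_i \text{ for all } i. \tag{1}$$
Definition 2.2 with $\varepsilon=q\alpha$ gives $\delta>0$ such that, for all $i$,
$$w+tD_i\subset\Omega_i+q\alpha t\bar{\mathbf B}\qquad\text{whenever } w\in\Omega_i\cap(x_0+\delta\bar{\mathbf B}),\ t\in[0,\delta]. \tag{2}$$

Set $\delta_1=\delta_2:=\delta/(2+2\alpha)$. Fix $\rho\in(0,\delta_1)$, $\omega_i\in\Omega_i\cap(x_0+\delta_2\bar{\mathbf B})$ and $x_i\in(1-q)\alpha\rho\bar{\mathbf B}$. Put $t_k:=(1-q)q^k\rho$, so that $\sum_{k\ge0}t_k=\rho$. We choose $v_0,v_1,\ldots\in\bar{\mathbf B}$ inductively so that the sums $z_k:=\sum_{j<k}t_jv_j\in\rho\bar{\mathbf B}$ satisfy
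$$\omega_i+x_i+z_k\in\Omega_i+\alpha t_k\bar{\mathbf B},\qquad i=1,\dots,n. \tag{3}$$

For $k=0$ this holds because $z_0=0$ and $\|x_i\|\le\alpha t_0$. Suppose it holds for $k$, and write $\omega_i+x_i+z_k=w_i+t_ky_i$ with $w_i\in\Omega_i$ and $y_i\in\alpha\bar{\mathbf B}$. Then $t_k\le\delta$ and
$$\|w_i-x_0\|\le\|\omega_i-x_0\|+\|x_i\|+\|z_k\|+t_k\|y_i\|\le\delta_2+\alpha\rho+\rho+\alpha\rho\le\delta .$$
Let $v_k$ be the vector given by (1) for $y_1,\dots,y_n$. By (2),
$$\omega_i+x_i+z_{k+1}=w_i+t_k(y_i+v_k)\in w_i+t_kD_i\subset\Omega_i+\alpha t_{k+1}\bar{\mathbf B},$$
which is (3) for $k+1$.

Since $X$ is complete, $z_k$ converges to some $z\in\rho\bar{\mathbf B}$. Since the sets $\Omega_i$ are closed and $t_k\to0$, (3) yields $\omega_i+x_i+z\in\Omega_i$ for all $i$. $\square$

**Remark 3.2.** Once (1) and (2) are known, the proof uses nothing else about the sets $D_i$. Hence closed sets $\Omega_i$ with a common point $x_0$ are transversal there with constant $(1-q)\alpha$ as soon as some sets $D_i$ satisfy (1) and (2) for a single choice of $\alpha>0$, $\delta>0$ and $q\in(0,1)$. $\square$

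The constant $(1-q)\alpha$ in Theorem 3.1 cannot be replaced by $\alpha$.

**Example 3.3.** In $\mathbb R^2$ with the maximum norm let $x_0=0$ and
$$\Omega_1=\{(s,s^2):s\in\mathbb R\},\quad \Omega_2=\{0\}\times\mathbb R,\quad D_1=[-1,1]\times\{0\},\quad D_2=\{0\}\times[-1,1].$$
Clearly $D_2$ is a uniform tangent set to $\Omega_2$. If $|s|\le\delta$, $t\in[0,\delta]$ and $|a|\le1$, then $(s,s^2)+t(a,0)$ lies within $|2sta+t^2a^2|\le3\delta t$ of a point of $\Omega_1$. So $D_1$ is a uniform tangent set to $\Omega_1$ at the origin.

The sets $D_1,D_2$ are transversal at the origin with constant $1$. Indeed, take $\delta_1=\delta_2=1/3$, and for $x_i=(a_i,b_i)$ take $z=(-a_2,-b_1)$.

For $\Omega_1,\Omega_2$ take $\omega_1=\omega_2=0$, $x_1=(0,-\rho)$ and $x_2=(-\rho,0)$, with any $\rho>0$. The only $z$ such that $x_i+z\in\Omega_i$ for $i=1,2$ is $(\rho,\rho+\rho^2)$, which is not in $\rho\bar{\mathbf B}$. Thus $\Omega_1,\Omega_2$ are not transversal at the origin with constant $1$. $\square$

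## 4. A metric inequality and the case of two sets

Transversality is often defined by a metric inequality (cf. [10]). The passage to that form is standard, and we include it in order to record the constant.

**Corollary 4.1.** *Let $\Omega_1,\dots,\Omega_n$ be closed subsets of a Banach space $X$. Suppose that at a common point $x_0$ they have uniform tangent sets which are transversal at the origin with constant $\alpha$. Then for every $K>1/\alpha$ there is $\eta>0$ such that*
$$d\Big(x,\bigcap_{i=1}^n(\Omega_i-a_i)\Big)\le K\max_i d(x,\Omega_i-a_i)\qquad\text{for all } x\in x_0+\eta\bar{\mathbf B},\ a_1,\dots,a_n\in\eta\bar{\mathbf B}.$$

**Proof.** By Theorem 3.1 the sets are transversal at $x_0$ with constant $1/K$ and some radii $\delta_1,\delta_2$. Put $\eta:=\min\{\delta_1/(3K),\delta_2/5\}$. For $x$ and $a_i$ as in the statement, $m:=\max_i d(x+a_i,\Omega_i)\le2\eta$.

Given $s\in(m,3\eta)$, write $x+a_i=\omega_i+x_i$ with $\omega_i\in\Omega_i$ and $\|x_i\|\le s$. Then $\|\omega_i-x_0\|\le5\eta\le\delta_2$ and $\rho:=Ks<\delta_1$. Hence some $z$ with $\|z\|\le Ks$ satisfies $x+z\in\bigcap_i(\Omega_i-a_i)$. Let $s$ decrease to $m$. $\square$

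For two sets, strong tangential transversality was originally defined in [3] by condition (4) below. Its equivalence with Definition 2.4 is shown in [14, Remark 4.3] with the help of results from [13]. Remark 3.2 lets us treat (4) directly. We need one known fact, which played no role in Theorem 3.1: *the closed convex hull of a uniform tangent set to a closed set at a point is again a uniform tangent set to that set at that point* ([11, Lemma 2.5]; see also [3, Proposition 2.4]).

**Corollary 4.2.** ([13]) *Let $\Omega_1,\Omega_2$ be closed subsets of a Banach space $X$, with uniform tangent sets $E_1,E_2$ at a common point $x_0$. If*
$$r\bar{\mathbf B}\subset\overline{\mathrm{co}}\,(E_1-E_2) \tag{4}$$
*for some $r>0$, then $\Omega_1$ and $\Omega_2$ are transversal at $x_0$.*

**Proof.** By the quoted fact we may assume that $E_1$ and $E_2$ are convex, so that $r\bar{\mathbf B}\subset\overline{E_1-E_2}$. Put $\alpha:=r/2$. After multiplying $E_1$, $E_2$ and $r$ by the same small positive number, we may also assume that $E_1+\alpha\bar{\mathbf B}\subset\bar{\mathbf B}$. Let
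$$D_1:=E_1,\qquad D_2:=E_2+\tfrac{\alpha}{4}\bar{\mathbf B}.$$

Given $y_1,y_2\in\alpha\bar{\mathbf B}$, choose $u_i\in E_i$ such that $e:=(u_1-u_2)-(y_1-y_2)$ has norm at most $\alpha/4$. The vector $v:=u_1-y_1\in\bar{\mathbf B}$ satisfies $y_1+v=u_1\in D_1$ and $y_2+v=u_2+e\in D_2$. This is (1).

Definition 2.2, applied to $E_1$ and $E_2$ with $\varepsilon=\alpha/4$, gives (2) with $q=1/2$. The conclusion follows from Remark 3.2. $\square$
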